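# RESTART SCHEDULES FOR THE COLUMN-UPDATING METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract** — The Column-Updating method is known to converge locally and superlinearly if the true Jacobian is restored at fixed intervals. We allow arbitrary intervals $q_0,q_1,\dots$, prescribed in advance. Under the same assumptions (invertibility and a Lipschitz condition for the Jacobian at the solution), we prove local Q-superlinear convergence whenever $\sum_m q_m/\prod_{i<m}(1+q_i)<\infty$. In infinite dimension, with damping parameter $M\ge\sqrt3$, this condition is also necessary for local convergence on all such problems. For these $M$ and dimension $3\le n\le\infty$, the least number of prescribed restarts in $k$ iterations is $\log_2\log_2k+O(1)$ if $n>M^2$, and $\log^*k+O(1)$ if $n\le M^2$.

**Key Words:** Quasi-Newton methods, restarts, superlinear convergence, nonlinear equations.

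**Résumé** — Nous étudions la méthode « column-updating » avec des réinitialisations fixées à l'avance, mais non périodiques. Sous les hypothèses classiques, une condition de sommabilité assure la convergence locale superlinéaire. Elle est aussi nécessaire en dimension infinie si $M\ge\sqrt3$. Pour ces valeurs de $M$ et $n\ge3$, nous déterminons le nombre minimal de réinitialisations à une constante additive près.

## 1. INTRODUCTION

The Column-Updating method (CUM) for solving $F(x)=0$ goes back to Martínez [8]. It changes a single column of the approximate Jacobian $B_k$ per iteration, which makes it cheap for large problems. However, an update may multiply the error of $B_k$ by a fixed factor, so the classical theory of Broyden, Dennis and Moré [2] does not apply.

Gomes-Ruggiero and Martínez [5] extended CUM to Hilbert spaces, with a damping of the update governed by a large parameter $M$. Their main theorem gives local Q-superlinear convergence when $B_k$ is reset to $F'(x^k)$ every $q$ iterations. They conjectured that local convergence survives without restarts.

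The later theory is finite dimensional. It is due to Martínez [9] for CUM and to Lopes and Martínez [7] for the inverse method (see the survey [10]). Its results are of three kinds:

a) local convergence with periodic restarts that need not use the exact Jacobian;

b) R-superlinear convergence without restarts, when convergence is assumed;

c) local convergence without restarts in dimension two.

Beyond dimension two, the local convergence theorems in these works thus use a number of restarts proportional to the number $k$ of iterations.

In this paper we determine how many restarts are needed when their times are fixed in advance. Let $q_m$ be the number of iterations between restarts $m$ and $m+1$. We prove that the conclusion of [5, Theorem 3.1] holds, with no additional assumption on $F$, whenever

$$\sum_{m\ge0}\frac{q_m}{(1+q_0)\cdots(1+q_{m-1})}<\infty. \tag{1.1}$$

This permits doubly exponential intervals, and hence $\log_2\log_2k+O(1)$ restarts. If the space is infinite dimensional and $M\ge\sqrt3$, then (1.1) is also necessary. For the undamped method in $\mathbb R^n$, which is the version implemented in [5], we show that $\log^*k+O(1)$ restarts suffice. Here $\log^*k$ is the number of times $\log_2$ must be applied to $k$ to reach a value at most 1.

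For $n\ge3$ and $M\ge\sqrt3$, each count is optimal in its range up to the additive constant. In particular, in these cases restarts cannot be dropped altogether.

Section 2 defines the algorithm. Section 3 states the main theorem and proves its convergence part. Section 4 treats the undamped finite dimensional method and states the optimal counts. Section 5 constructs the problems that give the lower bounds, and Section 6 contains the conclusions.

## 2. STATEMENT OF THE ALGORITHM

We work with real Hilbert spaces $X,Y$, an open convex set $\Omega\subset X$, and a map $F:\Omega\to Y$ with Fréchet derivative $J$. The space $X$ is separable, of dimension $n\le\infty$, and has a fixed orthonormal basis $\{e_j\}$. We write $\|s\|_\infty=\max_j|\langle e_j,s\rangle|$ and $(u\otimes v)x=\langle v,x\rangle u$.

A *schedule* is a finite or infinite sequence of integers $0=k_0<k_1<\cdots$. The iterations $k_m\le k<k_{m+1}$ form its $m$-th *cycle*. We put

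$$q_m=k_{m+1}-k_m,\qquad P_m=\prod_{i<m}(1+q_i),\qquad S=\sum_m\frac{q_m}{P_m},\qquad N(k)=\#\{m:k_m\le k\}.$$

Note that $P_m\ge2^m$. For a finite schedule, the last $q_m$ and $S$ are infinite.

**ALGORITHM 2.1:** *Fix $M>0$, a schedule and $x^0\in\Omega$. For $k=0,1,\dots$, stop if $F(x^k)=0$. Otherwise, set $B_k=J(x^k)$ if $k$ is in the schedule, and compute*

$$s_k=-B_k^{-1}F(x^k),\qquad x^{k+1}=x^k+s_k. \tag{2.1}$$

*Let $j_k$ be the first index with $|\langle e_{j_k},s_k\rangle|=\|s_k\|_\infty$, and put*

$$\theta_k=\min\Big\{1,\frac{M\|s_k\|_\infty}{\|s_k\|}\Big\},\qquad v_k=\frac{\theta_k\,e_{j_k}}{\langle e_{j_k},s_k\rangle}. \tag{2.2}$$

*If $k+1$ is not in the schedule, set*

$$B_{k+1}=B_k+F(x^{k+1})\otimes v_k. \tag{2.3}$$

Let $y_k=F(x^{k+1})-F(x^k)$. Since $F(x^{k+1})=y_k-B_ks_k$, the case $q_m\equiv q$ is Algorithm 2.1 of [5]. Any other rule for breaking ties that depends only on $s_k$ would serve equally well below. By (2.2),

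$$\|v_k\|\le M/\|s_k\|,\qquad \langle v_k,s_k\rangle=\theta_k. \tag{2.4}$$

If $s_k$ has at most $M^2$ nonzero coordinates, then $\theta_k=1$ and (2.3) gives $B_{k+1}s_k=y_k$. In particular, the method is undamped when $n\le M^2$.

We say that the algorithm *breaks down* at $k$ if $F(x^k)\ne0$ and $B_k$ is not invertible.

## 3. LOCAL CONVERGENCE RESULTS

**Assumptions on $F$.** As in [5], $J:\Omega\to\mathscr L(X,Y)$ is continuous, $F(x^*)=0$, the operator $J(x^*)$ has a bounded inverse, and for some $L>0$

$$\|J(x)-J(x^*)\|\le L\|x-x^*\|\qquad(x\in\Omega). \tag{3.1}$$

For given $n$ and $M$, a schedule is *admissible* if, for every such $F$ and all $x^0$ in some neighbourhood of $x^*$, Algorithm 2.1 is well defined and converges to $x^*$. Stopping at $x^*$ counts as convergence, and we disregard this trivial case in the convergence proofs.

Our main result is the following.

**THEOREM 3.1:**

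i) *Let $n\le\infty$, $M>0$ and $S<\infty$, and let $F$ satisfy the assumptions above. Put $\Gamma=6+2M$. Suppose that $\Omega$ contains the closed ball of centre $x^*$ and radius $\|x^0-x^*\|$, and that*

$$\rho:=\Gamma^S L\,\|J(x^*)^{-1}\|\,\|x^0-x^*\|<1.$$

*Then Algorithm 2.1 is well defined and, for $k_m\le k<k_{m+1}$,*

$$\|x^{k+1}-x^*\|\le\rho^{P_m}\|x^k-x^*\|,\qquad \|J(x^*)^{-1}B_k-I\|\le\rho^{P_m}. \tag{3.2}$$

*In particular, $x^k\to x^*$ Q-superlinearly.*

ii) *Let $n=\infty$, $M\ge\sqrt3$ and $S=\infty$. Then there is a map $F:X\to X$ with $F(0)=0$, $J(0)=I$ and $J$ Lipschitz on $X$, such that Algorithm 2.1 breaks down from initial points arbitrarily close to $0$.*

*Thus, for $n=\infty$ and $M\ge\sqrt3$, a schedule is admissible if and only if $S<\infty$.*

Part ii) is proved in Section 5. For part i) we need a normalization and one lemma.

Put $\omega=L\|J(x^*)^{-1}\|$. Replacing $F$ by $x\mapsto\omega J(x^*)^{-1}F(x^*+x/\omega)$ replaces $x^k$ by $\omega(x^k-x^*)$ and $B_k$ by $J(x^*)^{-1}B_k$. In the convergence proofs we may therefore assume that $Y=X$, $x^*=0$ and $\|J(x)-I\|\le\|x\|$. From now on we write

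$$E_k=B_k-I,\qquad f_k=F(x^k),\qquad d_k=y_k-s_k,\qquad \lambda_m=-\log\|x^{k_m}\|.$$

Integration along segments and (2.1) give

$$\|f_k-x^k\|\le\tfrac12\|x^k\|^2,\qquad \|d_k\|\le\max\{\|x^k\|,\|x^{k+1}\|\}\,\|s_k\|,\qquad f_{k+1}=d_k-E_ks_k. \tag{3.3}$$

The lemma iterates the deterioration estimate of [5, Lemma 3.6].

**LEMMA 3.1:** *Let $t=\|x^{k_m}\|$. Suppose that $\Omega$ contains the ball $\|x\|\le t$ and that $\Gamma^{q_m}t\le1$. Then cycle $m$ is well defined and, for $k=k_m+i$ with $0\le i<q_m$,*

$$\|E_k\|\le\Gamma^it\le\tfrac16,\qquad \|x^{k+1}\|\le3\Gamma^it\,\|x^k\|\le\tfrac12\|x^k\|. \tag{3.4}$$

*Proof:* Suppose that $\|x^k\|\le t$ and $\|E_k\|\le\Gamma^it$, as is true for $i=0$. Since $\Gamma^it\le1/\Gamma\le1/6$, we have $\|B_k^{-1}\|\le2$. The identity

$$x^{k+1}=B_k^{-1}\big(E_kx^k-(f_k-x^k)\big)$$

gives the second part of (3.4). If $i+1<q_m$, then (2.4) and (3.3) give

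$$\|E_{k+1}\|\le\|E_k\|+M(\|E_k\|+t)\le\Gamma^{i+1}t.\qquad\square$$

*Proof of Theorem 3.1 i):* We show by induction that

$$\frac{\lambda_m-q_m\log\Gamma}{P_m}\ge\lambda_0-\log\Gamma\sum_{i\le m}\frac{q_i}{P_i}. \tag{3.5}$$

For $m=0$ this is an equality. Assume it for $m$. The right-hand side is at least $-\log\rho$, so

$$\Gamma^{q_m}\|x^{k_m}\|\le\rho^{P_m}<1. \tag{3.6}$$

Lemma 3.1 applies and yields (3.2) in cycle $m$. It also shows that each step of the cycle multiplies the error by at most $\Gamma^{q_m}\|x^{k_m}\|$. Hence

$$\lambda_{m+1}\ge\lambda_m+q_m(\lambda_m-q_m\log\Gamma)\ge(1+q_m)(\lambda_m-q_m\log\Gamma).$$

Subtracting $q_{m+1}\log\Gamma$ and dividing by $P_{m+1}=(1+q_m)P_m$ gives (3.5) for $m+1$. $\square$

*Remark:* The factor $1+q_m$ is the familiar order of a cycle of Shamanskii's method (see [1]). The series $S$ measures the accumulated effect of the deterioration of $B_k$. For

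$$q_m=2\cdot2^{2^m} \tag{3.7}$$

we have $P_m\ge2^{2^m-1+m}$, so $S\le8$. By (3.6), accuracy $\epsilon$ is then reached with at most $\log_2\log\log(1/\epsilon)+O(1)$ Jacobians.

For $q_m=2^{2^m}$, on the other hand, $P_m=2^{2^m}-1$ and $S=\infty$. Halving every interval can therefore destroy admissibility, because the early cycles no longer gain the accuracy that the later ones require.

## 4. FINITE DIMENSIONAL PROBLEMS AND THE NUMBER OF RESTARTS

The implementation in [5] takes $M=\sqrt n$, so the secant equation always holds. This allows much longer cycles.

**THEOREM 4.1:** *Let $n\le M^2$.*

i) *If $q_m\le K\,2^{k_m/(2n)}$ for some $K$ and all $m$, then the schedule is admissible and the local convergence is Q-superlinear.*

ii) *If $n\ge3$ and the schedule is admissible, then $q_m\le K\,2^{k_m}$ for some $K$ and all $m$.*

The gap between the two exponents affects the number of restarts only by an additive constant.

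**THEOREM 4.2:** *Let $M\ge\sqrt3$ and $3\le n\le\infty$. Put*

$$\Lambda(k)=\log_2\log_2k\quad\text{if }n>M^2,\qquad \Lambda(k)=\log^*k\quad\text{if }n\le M^2.$$

*There is an admissible schedule, giving local Q-superlinear convergence, with $N(k)\le\Lambda(k)+O(1)$ as $k\to\infty$. Every admissible schedule satisfies $N(k)\ge\Lambda(k)-O(1)$. The constants may depend on $n$, $M$ and the schedule.*

We prove Theorem 4.1 i) here and the other statements in Section 5. The next lemma is the analogue for CUM of Gay's $2n$-step estimate [4]. Its proof is a perturbed form of O'Leary's argument with nested subspaces [11].

**LEMMA 4.1:** *Let $n\le M^2$. There is $C=C(n,M)\ge3$ such that $\|x^{k+2n}\|\le C\|x^k\|^2$ whenever the iterations $k,\dots,k+2n-1$ belong to cycles satisfying the hypotheses of Lemma 3.1.*

*Proof:* If one of these iterations is a restart, use (3.4) with $i=0$. Assume that none is. Put $t=\|x^k\|$ and $k'=k+2n$. The constants in $O(\cdot)$ depend only on $n$ and $M$.

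By (3.3) and (3.4), for $k\le i<k'$ we have $d_i=O(t^2)$ and $\frac12\|x^i\|\le\|s_i\|\le\frac32\|x^i\|$. Hence $\|s_i\|\le\frac32\|s_h\|$ for $k\le h<i$. Also $\frac12\|x^i\|\le\|f_i\|\le2\|x^i\|$ for $k\le i\le k'$.

We construct subspaces $V_l$, $0\le l\le n$, with $\dim V_l\le n-l$ and

$$\operatorname{dist}(f_i,V_l)=O(t^2)\qquad(k+2l\le i\le k'). \tag{4.1}$$

The case $l=n$ proves the lemma. Take $V_0=X$. Given $V_l$ with $l<n$, put $h=k+2l$, and let $\tilde s_i$ be the orthogonal projection of $s_i$ on $V_l$. Since $s_i=f_{i+1}-f_i-d_i$, we have $s_i-\tilde s_i=O(t^2)$ for $h\le i<k'$.

If $\|\tilde s_h\|<\frac12\|s_h\|$, then $s_h=O(t^2)$. In that case $f_i=O(t^2)$ for $h\le i\le k'$, and we take $V_{l+1}=\{0\}$.

Otherwise, take $V_{l+1}=E_{h+1}(V_l\cap\tilde s_h^{\perp})$. For $h<i<k'$, write $\tilde s_i=c\,\tilde s_h+w$ with $w\in V_l\cap\tilde s_h^\perp$. Then $|c|\le3$. The secant equation gives $E_{h+1}s_h=d_h$, so $E_{h+1}s_i$ is within $O(t^2)$ of $V_{l+1}$. By (2.3) and (3.3),

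$$f_{i+1}=d_i-E_{h+1}s_i-\sum_{p=h+1}^{i-1}\langle v_p,s_i\rangle f_{p+1},\qquad |\langle v_p,s_i\rangle|\le\tfrac32M.$$

Induction on $i$ gives (4.1) for $l+1$. $\square$

*Proof of Theorem 4.1 i):* Take $x^0$ so small that $\Omega$ contains the ball $\|x\|\le\|x^0\|$ and $A:=-\log(C\|x^0\|)\ge4K\log\Gamma$. Suppose that the cycles before $m$ satisfy the hypotheses of Lemma 3.1. The errors decrease in these cycles, so Lemma 4.1 gives

$$\lambda_m\ge2^{\lfloor k_m/(2n)\rfloor}A\ge2q_m\log\Gamma.$$

Hence $\Gamma^{q_m}\|x^{k_m}\|\le e^{-\lambda_m/2}$, and Lemma 3.1 applies to cycle $m$. By induction it applies to every cycle. The error ratios in cycle $m$ are at most $e^{-\lambda_m/2}$, which tends to zero. $\square$

## 5. LOWER BOUNDS

In this section $n\ge3$, $M\ge\sqrt3$, $\Omega=X=Y$ and $x^*=0$. We first show that a cycle longer than $25\lambda_m$ can be made to break down. We then make the preceding cycles converge slowly, so that $\lambda_m$ stays small. Choosing the iterates first and fitting a function afterwards is a standard device in quasi-Newton counterexamples (see [3, 6]).

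Where $F$ agrees with the identity, the iterations inside a cycle are the *linear steps*

$$(I+E_k)s_k=-x^k,\qquad x^{k+1}=-E_ks_k,\qquad E_{k+1}=E_k+x^{k+1}\otimes v_k=E_k(I-s_k\otimes v_k). \tag{5.1}$$

Fix a smooth function $\chi(z)$ of $\|z\|^2$, equal to 1 near $0$ and to 0 for $\|z\|\ge1/2$. Let $x\ne0$, $p\in X$ and $A\in\mathscr L(X,X)$, with $\|p\|\le2\|x\|^2$ and $\|A\|\le2\|x\|$. The *patch at $x$ with data $(p,A)$* is the map

$$z\mapsto\chi\Big(\frac{z-x}{\|x\|}\Big)\big(p+A(z-x)\big).$$

It has value $p$ and derivative $A$ at $x$, and it is supported in $\frac12\|x\|\le\|z\|\le\frac32\|x\|$. Its second derivative is bounded by an absolute constant $L_0$.

**LEMMA 5.1:** *Let $t=\|x^0\|>0$ be smaller than a suitable absolute constant. There is a smooth map $G$, vanishing near $0$ and for $\|z\|\ge3t/2$, with $\|G''\|\le L_0+1$ and the following property. Algorithm 2.1 for $F=I+G$, with no restart after $k_0$, breaks down at an index at most $25\log(1/t)$, and its iterates satisfy $0<\|x^i\|\le t$.*

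*Proof:* Identify $Z=\operatorname{span}\{e_1,e_2,e_3\}$ with $\mathbb R^3$, and put $a=(2,1,1)$. All iterates after $x^0$, their residuals and the ranges of all $E_k$ will lie in $Z$. Thus $B_k$ is invertible exactly when its restriction to $Z$ is, and $\theta_k=1$ for $k\ge1$. After the first step we only consider restrictions to $Z$.

Say that $w\in Z$ has *pivot* $h$ if $|w_h|>|w_j|$ for all $j\ne h$. In that case put $\Pi_w=I-w\otimes e_h/w_h$. A linear step in direction $w$ changes $E_k$ into $E_k\Pi_w$.

We say that the algorithm has a *rest* at index $k\ge2$ if the following hold:

- $G$ is a patch at $x^0$ plus a smooth map $H$ that vanishes near $0$ and for $\|z\|\ge t/2$, with $\sup\|H''\|<1$;
- $0<\|x^i\|<t/4$ for $1\le i\le k$, and $x^k$ differs from all earlier iterates;
- $G(x^k)=0$ and $x^{k+1}=0$;
- $s_{k-1}$ and $s_k$ have pivot 1, and $x^{k-1}_1\ne0$.

The *rest matrix* $E=E_k$ satisfies $Ex^k=0$, and $I+E$ is invertible. We shall pass from one rest to another while enlarging $E$.

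*Step 1 (The first rest).* Let $T$ be the least integer with $(5/7)^T\le t/10$, and put $c_i=(5/7)^{T-i}$. Take $E_0=c_0\,a\otimes(0,1,2)$, so that $\|E_0\|\le t$. For small $\eta>0$, let $G$ be the patch at $x^0$ with data $(E_0x^0-\eta(I+E_0)a,\ E_0)$. Then

$$x^1=\eta a,\qquad E_1=E_0+\eta\,a\otimes v_0,\qquad \|v_0\|\le2M/t.$$

Hence $E_1a=\mu a$, where $\mu\to3c_0$ as $\eta\to0$. By (5.1), $x^2=\mu x^1/(1+\mu)$, $E_2=E_1\Pi_a$ and $x^3=0$. This is a rest at index 2. Its matrix has rank one and tends to $c_0\,a\otimes(-\frac32,1,2)$ as $\eta\to0$.

*Step 2 (Leaving a rest).* Consider a rest at index $k$ with matrix $E$, and let $0\ne w\in Z$. For small $\eta>0$, put

$$x'=-\eta(I+E)w,\qquad p=-\frac{(I+E)x'}{1+\langle v_{k-1},x'-x^k\rangle}.$$

The denominator tends to $-x_1^{k-1}/(x_1^k-x_1^{k-1})\neq0$, so $p=O(\eta)$.

Fix a small ball around $x^k$ that avoids $0$ and the earlier iterates. Add to $H$ the product of $p$ and a smooth function supported in this ball and equal to 1 at $x^k$. The conditions on $H$ persist for small $\eta$. The points $x^0,\dots,x^k$ are unchanged, while $B_k$ becomes $I+E+p\otimes v_{k-1}$. By the choice of $p$,

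$$(I+E+p\otimes v_{k-1})(x'-x^k)=-(x^k+p).$$

So now $x^{k+1}=x'$. For small $\eta$, the step $s_k$ still has pivot 1, and $x'$ lies in a fixed neighbourhood of $0$ on which $F=I$. Therefore

$$E_{k+1}=E+b\otimes e_1,\qquad b\in\operatorname{span}\{x',p\},\qquad b=O(\eta). \tag{5.2}$$

Two consequences will be used. First, if $w_1=0$, then $s_{k+1}=\eta w$ exactly. Second, suppose that a plane $V\subset Z$ contains $w$ and the range of $E$. Then it contains $x'$, $p$ and the range of $E_{k+1}$. By (5.1), it also contains the iterates, steps and ranges produced by the ensuing linear steps.

*Step 3 (Reaching the next rest).* Let $\bar E=a\otimes r$ with $\langle r,a\rangle=0$, and let $\bar w$ have pivot $h\in\{2,3\}$. Put $\beta=\langle r,\bar w\rangle$ and $\mu=-\beta/\bar w_h$, and assume that $\mu\notin\{0,-1\}$.

Let $E,w,V$ be as in Step 2. We claim that, if $(E,w)$ is close enough to $(\bar E,\bar w)$ and $\eta$ is then taken small enough, there is a new rest at index $k+3$ or $k+4$. Its matrix has range in $V$ and is as close as we wish to $\bar E\Pi_{\bar w}\Pi_a$. If $w_1=0$, this matrix vanishes on $V$.

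Linear steps are homogeneous in $x$, so we may start them from $(x^{k+1}/\eta,E_{k+1})$. This pair is close to $(-(I+\bar E)\bar w,\bar E)$. Since $\bar E\Pi_{\bar w}a=\mu a$, the first three steps from the latter pair are as follows.

| step | new point | new matrix |
|---|---|---|
| $\bar w$ | $-\beta a$ | $\bar E\Pi_{\bar w}$ |
| $\beta a/(1+\mu)$ | $-\beta\mu a/(1+\mu)$ | $\bar E\Pi_{\bar w}\Pi_a$ |
| $\beta\mu a/(1+\mu)$ | $0$ | $\bar E\Pi_{\bar w}\Pi_a$ |

The pivots are $h,1,1$, and the four matrices $B$ involved have determinants $1,1+\mu,1,1$. These three steps therefore depend continuously on the starting pair.

It remains to show that the true iteration reaches $0$ exactly. Since $E_{k+2}s_{k+1}=0$, the subspace $W=E_{k+2}V$ has dimension at most one. It contains $x^{k+3}\ne0$ and $E_{k+3}V$. Hence it contains $s_{k+3}=-x^{k+3}-E_{k+3}s_{k+3}$ and $x^{k+4}$. If $x^{k+4}\ne0$, then $E_{k+4}s_{k+3}=0$ gives $E_{k+4}x^{k+4}=0$, and so $x^{k+5}=0$.

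The line $W$ is close to the line of $a$, and the starting point and the three points in the table are distinct. The remaining conditions for a rest follow for small $\eta$.

Finally, let $w_1=0$. Then $E_{k+2}w=0$, and the next update changes only the first column. Thus $E_{k+3}$ annihilates both $w$ and $s_{k+2}$, which span $V$. The rest then occurs at $k+3$, and the claim is proved.

*Step 4 (Growth).* We show that for $0\le i\le T$ there are rests of index at most $2+8i$ whose matrices have rank one and are arbitrarily close to $c_i\,a\otimes(-\frac32,1,2)$. For odd $i$, the last two coordinates are to be exchanged. Step 1 is the case $i=0$. By symmetry it suffices to pass from an even $i<T$ to $i+1$.

The range of the rest matrix is spanned by a vector $a'$ close to $a$, with $a'_1=2$. Put $w=(4,5,-4)$ and $V=\operatorname{span}\{a',w\}$. Apply Step 3 with $\bar w=w$. Here $\mu=9c_i/5$, and the new matrix is close to

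$$c_i\,a\otimes(-\tfrac{12}5,\tfrac{14}5,2).$$

Apply Step 3 again, with the same plane and the vector $(w-2a')/3$. This vector has first coordinate zero and is close to $\bar w=(0,1,-2)$. Now $\mu=-3c_i/5\in(-1,0)$, and the new matrix is close to

$$c_i\,a\otimes(-\tfrac{21}{10},\tfrac{14}5,\tfrac75)=c_{i+1}\,a\otimes(-\tfrac32,2,1).$$

It vanishes on $V$, so it has rank one. This completes the induction.

*Step 5 (Breakdown).* Up to the same symmetry, we have a rest at an index $k\le2+8T$ whose matrix is as close as we wish to $\bar E=a\otimes(-\frac32,1,2)$. Apply Step 2 with $w=(0,1,\tau)$, $|\tau|\le1/4$, using one small $\eta$ for all these $\tau$. Then $E_{k+2}=E_{k+1}\Pi_w$.

By (5.2), $\det B_{k+2}$ is continuous in $\tau$ and uniformly close to $\det(I+\bar E\Pi_w)=-2\tau$. It therefore vanishes for some $\tau$. Also $F(x^{k+2})/\eta$ is close to $-(1+2\tau)a\ne0$. So the algorithm breaks down at an index at most $4+8T$. Since $8/\log(7/5)<24$, this is at most $25\log(1/t)$ for small $t$. $\square$

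*Remark:* In Step 5, $\det B_{k+2}$ also takes arbitrarily small nonzero values. For these, the Sherman–Morrison formula gives $s_{k+2}=-(\det B_{k+1}/\det B_{k+2})B_{k+1}^{-1}x^{k+2}$. The failure can thus be an arbitrarily long step instead of an exact singularity.

A *regular run of $m$ cycles* is a sequence of nonzero points $x^0,\dots,x^{k_m}$ with $\|x^{k+1}\|\le\|x^k\|/4$, generated by Algorithm 2.1 for the identity plus patches at $x^0,\dots,x^{k_m-1}$. These patches have disjoint supports, and some may be zero.

**LEMMA 5.2:** *Suppose that there are regular runs with arbitrarily small $\|x^0\|$ whose number $m$ of cycles satisfies $q_m>25\lambda_m$. Then there is a map $F$ with the properties listed in Theorem 3.1 ii). In particular, the schedule is not admissible.*

*Proof:* To the patches of such a run, add the map given by Lemma 5.1 for the point $x^{k_m}$. Its support is disjoint from theirs, so the run is unchanged up to $x^{k_m}$. The algorithm restarts there and breaks down before the next restart.

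The support of the resulting perturbation and the finitely many iterates lie in a shell $r\le\|z\|\le\frac32\|x^0\|$ with $r>0$. Choose a sequence $G_1,G_2,\dots$ of such perturbations whose shells are disjoint and shrink to $0$. Put $F=I+\sum_\alpha G_\alpha$.

The partial sums have second derivatives bounded by $L_0+1$, and $\|G_\alpha'(z)\|\le(L_0+1)\|z\|$. Hence the series and its derivative converge uniformly. It follows that $J$ is Lipschitz, $F(0)=0$ and $J(0)=I$. Each chosen run is a run for $F$. $\square$

We now construct slow cycles.

**LEMMA 5.3:** *Let $u$ be a unit vector with $\theta:=M\|u\|_\infty<1$. Suppose that $x^0$ is a nonzero multiple of $u$, that $I+E_0$ is invertible, and that $E_0u=\mu u$ with $0<|\mu|\le1/5$. Then all linear steps are defined, the iterates are multiples of $u$, and*

$$\tfrac12(1-\theta)^k|\mu|\le\frac{\|x^{k+1}\|}{\|x^k\|}\le\tfrac14.$$

*Proof:* Put $\mu_k=(1-\theta)^k\mu$. Induction with (5.1) gives $E_ku=\mu_ku$ and $x^{k+1}=\mu_kx^k/(1+\mu_k)$. Each $B_k$ is invertible, because it acts on $\mathbb Ru$ as $1+\mu_k$ and induces the same operator as $B_0$ on $X/\mathbb Ru$. $\square$

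Suppose that a regular run ends at a multiple of such a vector $u$, of norm $t\le1/5$. Placing there the patch with data $(0,t\,u\otimes u)$ extends the run by one cycle, provided $q_m<\infty$, and

$$\lambda_{m+1}\le(1+q_m)\lambda_m+q_m^2\log\frac2{1-\theta}. \tag{5.3}$$

For the exact criterion we need a negative multiple of $q_m^2$ in place of the last term. The next lemma provides it. A short initial phase makes $E_k$ exponentially larger than $E_0$, and damping then preserves this error for the rest of the cycle.

Call $x\ne0$ *flat* if it has finitely many nonzero coordinates and $M\|x\|_\infty\le\frac12\|x\|$.

**LEMMA 5.4:** *Let $n=\infty$. There are $c>0$ and $q_*$, depending only on $M$, with the following property. Let $x^0$ be flat, $t=\|x^0\|$, and $q_*\le q\le25\log(1/t)$. Then there is $E_0$ with $\|E_0\|\le t$ for which $q$ linear steps are defined and satisfy $\|x^{k+1}\|\le\|x^k\|/4$. Moreover, $x^q$ is flat and*

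$$\|x^q\|\ge t^{q+1}e^{cq^2}. \tag{5.4}$$

*Proof:* The constants in $O(\cdot)$ depend only on $M$, and $q$ is large throughout. Let $\gamma\in(1,5/4)$ solve $\gamma^{-1}+\gamma^{-2}+\gamma^{-3}=2$, and put

$$\ell=\lfloor q/20\rfloor,\qquad R=\gamma^\ell,\qquad \nu=\lceil4M^2q^2\rceil.$$

Let $0<\delta\le t$, to be fixed in Step 3. Since $t\le e^{-q/25}$, we have

$$\ell\delta R^2\le q\,e^{-q/60}, \tag{5.5}$$

which is as small as we wish.

*Step 1 (The first $2\ell$ iterates).* Choose distinct basis vectors $g_{-2},\dots,g_\ell$ and $b_1,\dots,b_{2\ell-1}$ outside the support of $x^0$. Let $u$ be the normalized sum of $g_\ell$ and $\nu-1$ further new basis vectors. Thus $M\|u\|_\infty\le1/(2q)$. Put $b_0=x^0/t$ and

$$\sigma_0=t,\qquad \sigma_{2i-1}=\frac{\delta}{R}\,\sigma_{2i-2},\qquad \sigma_{2i}=\delta\gamma^i\sigma_{2i-1}\qquad(1\le i\le\ell).$$

We prescribe

$$\begin{aligned}
x^{2i-1}&=\sigma_{2i-1}(2g_i-g_{i-1}-g_{i-2}-g_{i-3}+b_{2i-1})&&(1\le i\le\ell),\\
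x^{2i}&=\sigma_{2i}(u+b_{2i}/R)&&(1\le i<\ell),\\
x^{2\ell}&=\sigma_{2\ell}\,u.
\end{aligned}$$

Define $s_k=x^{k+1}-x^k$, and define $v_k$ by (2.2). We have $\sigma_k\le\|x^k\|\le3\sigma_k$ and $\sigma_{k+1}\le\delta R\sigma_k$. Hence $\|x^{k+1}\|\le\|x^k\|/4$ and $\frac34\sigma_k\le\|s_k\|\le4\sigma_k$.

For $k=2i-1$, the vector $s_k/\sigma_k$ is close to $-x^k/\sigma_k$, which has norm $\sqrt8$. Its largest coordinate is the one along $g_i$, and $\theta_k=1$ because $2M>\sqrt8$. Thus $v_k=g_i/\langle g_i,s_k\rangle$. For $i<\ell$ this equals $-g_i/(2\sigma_k)$.

Put $D_k=\sum_{h<k}x^{h+1}\otimes v_h$, and let $Q_k$ be the part of this sum with $h$ even. By (2.4),

$$\|D_k\|=O(\ell\delta R),\qquad \|Q_k\|=O(\ell\delta/R)\qquad(k\le2\ell). \tag{5.6}$$

For $k<2\ell$,

$$D_k=Q_k-\frac\delta2\sum_{1\le h\le k/2}\gamma^h\,(u+b_{2h}/R)\otimes g_h. \tag{5.7}$$

The prescribed points satisfy (5.1), with $E_k=E_0+D_k$, provided that

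$$E_0s_k=z_k:=-x^{k+1}+D_kx^k-D_kx^{k+1}\qquad(0\le k<2\ell). \tag{5.8}$$

*Step 2 (The size of $z_k$).* Put $\tau_k=\langle b_k,x^k\rangle$. This equals $\sigma_k/R$ for even $k\ge2$, and $\sigma_k$ otherwise. We claim that

$$\|z_k\|=O(\ell\delta\tau_k). \tag{5.9}$$

For even $k$, we have $D_kx^k=Q_kx^k$ and $\|x^{k+1}\|\le3\delta\sigma_k/R$. So (5.9) follows from (5.5) and (5.6).

For $k=2i-1$, formula (5.7) gives

$$D_kx^k=Q_kx^k+\frac{\delta\sigma_k}2\sum_{h=\max\{1,i-3\}}^{i-1}\gamma^h(u+b_{2h}/R)=\delta\gamma^i\sigma_ku+O(\ell\delta\sigma_k).$$

Here we used the equation for $\gamma$, the bound $\gamma^h\le R$, and the bound $\gamma^h\le1$ for the missing terms with $h\le0$. Also $x^{k+1}=\delta\gamma^i\sigma_ku+O(\delta\sigma_k)$, so the large terms in (5.8) cancel. Finally, $D_kx^{k+1}=O(\ell\delta^2R^2\sigma_k)$, and (5.5) completes the proof of (5.9).

*Step 3 (The operator $E_0$).* For $k<2\ell$, put $s_k^*=-\sum_{h\le k}b_h/\tau_h$. Since $b_h$ is orthogonal to every prescribed point except $x^h$, we have $\langle s_k^*,s_h\rangle=1$ for $h=k$ and $0$ otherwise. Moreover $s_k^*\perp u$. Since $\tau_{h+1}\le\delta\tau_h$, we also have $\|s_k^*\|\le2/\tau_k$.

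Let $w=-Q_{2\ell}u$ and define

$$E_0=w\otimes u+\sum_{k<2\ell}\big(z_k-\langle u,s_k\rangle w\big)\otimes s_k^*.$$

Then (5.8) holds and $E_0u=w$. By (5.6), (5.9) and $\|s_k\|\le4R\tau_k$, we have $\|E_0\|\le C_1\ell^2\delta$ for some $C_1=C_1(M)\ge1$.

Fix $\delta=t/(C_1\ell^2)$, so that $\|E_0\|\le t$. By (5.5) and (5.6), $\|E_0+D_k\|\le1/2$ for $k\le2\ell$. Hence the first $2\ell$ linear steps are defined and produce the prescribed points.

*Step 4 (The remaining iterates).* Among the $g_i$, only $g_\ell$ is not orthogonal to $u$. By the choice of $w$,

$$E_{2\ell}u=\langle v_{2\ell-1},u\rangle x^{2\ell}=\mu u,\qquad \mu=\frac{\sigma_{2\ell}}{\sqrt\nu\,\langle g_\ell,s_{2\ell-1}\rangle}.$$

The modulus of $\langle g_\ell,s_{2\ell-1}\rangle$ lies between $\sigma_{2\ell-1}$ and $2\sigma_{2\ell-1}$. Therefore $\delta R/(2\sqrt\nu)\le|\mu|\le1/5$.

Apply Lemma 5.3 from index $2\ell$, with $\theta\le1/(2q)$. The remaining iterates are multiples of $u$, and so are flat. Since $(1-\theta)^q\ge1/2$, each remaining error ratio lies between $\delta R/(8\sqrt\nu)$ and $1/4$. As $\sigma_{2\ell}\ge t\delta^{2\ell}R^{-\ell}$, we obtain

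$$\|x^q\|\ge t\,\delta^qR^{q-3\ell}(8\sqrt\nu)^{-q}\ge t^{q+1}\Big(\frac{R^{1/2}}{8C_1\ell^2\sqrt\nu}\Big)^q.$$

The numerator grows exponentially in $q$ and the denominator is $O(q^3)$. This proves (5.4). $\square$

We can now complete the proofs of the three theorems.

*Proof of Theorem 3.1 ii):* Start at an arbitrarily small flat point. Suppose that we have a regular run of $m$ cycles that ends at a flat point, and that $q_m\le25\lambda_m$.

If $q_m\ge q_*$, extend the run by placing at $x^{k_m}$ the patch with data $(0,E_0)$, where $E_0$ is given by Lemma 5.4. If $q_m<q_*$, use (5.3), with $\theta\le1/2$. In both cases the new endpoint is flat and

$$\lambda_{m+1}\le(1+q_m)\lambda_m-cq_m^2+C_2,$$

where $C_2$ depends only on $M$. Dividing by $P_{m+1}$ and summing over the cycles gives

$$0<\frac{\lambda_{m+1}}{P_{m+1}}\le\lambda_0+C_2-\frac c2\sum_{i\le m}\frac{q_i}{P_i}.$$

Since $S=\infty$, the construction cannot continue indefinitely. It therefore reaches an $m$ with $q_m>25\lambda_m$, and Lemma 5.2 applies. $\square$

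*Proof of Theorem 4.1 ii):* Take $x^k=\xi_ke_1$ with $0<\xi_0\le1/4$, and use patches with data $(\xi_k^2e_1,\,2\xi_ke_1\otimes e_1)$. The algorithm performs Newton steps for $\xi+\xi^2$ at restarts and secant steps otherwise. Respectively,

$$\xi_{k+1}=\frac{\xi_k^2}{1+2\xi_k},\qquad \xi_{k+1}=\frac{\xi_k\xi_{k-1}}{1+\xi_k+\xi_{k-1}}.$$

In both cases $\xi_k^2/2\le\xi_{k+1}\le\xi_k/4$. These runs are therefore regular, and $\lambda_m\le2^{k_m}(\lambda_0+\log2)$. If the schedule is admissible, Lemma 5.2 shows that for some $\xi_0$ we have $q_m\le25\lambda_m$ for every $m$. $\square$

*Proof of Theorem 4.2:* Let first $n>M^2$. The schedule (3.7) satisfies $k_m\ge2^{2^{m-1}}$ for $m\ge1$. With Theorem 3.1 i), this gives the upper bound.

For the lower bound, let $u$ be the normalized sum of $\lfloor M^2\rfloor+1$ basis vectors. Then $M\|u\|_\infty<1$, and we can use (5.3) in every cycle. If the schedule is admissible, Lemma 5.2 gives a starting point for which $q_m\le25\lambda_m$ for all $m$. By (5.3), $\lambda_{m+1}\le C_3\lambda_m^2$ for a constant $C_3\ge1$. Hence

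$$\lambda_m\le(C_3\lambda_0)^{2^m},\qquad k_m\le25m\,(C_3\lambda_0)^{2^m}.$$

Since $k<k_{N(k)}$, it follows that $N(k)\ge\log_2\log_2k-O(1)$.

Now let $n\le M^2$. The schedule $q_m=\lceil2^{k_m/(2n)}\rceil$ satisfies the hypothesis of Theorem 4.1 i). The numbers $a_m=k_m/(4n)$ obey $a_{m+1}\ge2^{2a_m}/(4n)\ge2^{a_m}$ for large $m$. Thus $\log^*k_m\ge m-O(1)$, which is the upper bound.

Conversely, an admissible schedule satisfies $k_{m+1}\le(K+1)2^{k_m}$ by Theorem 4.1 ii). For a large constant $b$, this implies $k_{m+1}+b\le2^{k_m+b}$. Hence $\log^*k_m\le m+O(1)$, and $k<k_{N(k)}$ gives the lower bound. $\square$

## 6. CONCLUSIONS

The periodic restarts of [5] can be replaced by any schedule satisfying (1.1), with an explicit radius and rate of convergence. In infinite dimension and for $M\ge\sqrt3$, no other prescribed schedule guarantees even local convergence. For $n\ge3$ and $M\ge\sqrt3$, the least number of restarts depends on whether damping can occur. It grows like $\log_2\log_2k$ if it can, and like $\log^*k$ if it cannot.

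The lower bounds are worst-case statements about schedules fixed in advance. They use maps with Lipschitz Jacobian that need not be twice differentiable at the solution. We have not treated restart rules that react to the computed iterates, or lower bounds for analytic maps. For the undamped method with $n\ge3$, the best base of the exponential in Theorem 4.1 lies between $2^{1/(2n)}$ and $2$, and we have not determined it.
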